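\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{hyp}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\graph}{graph}

\title{\bf Uniform quasi-convex Extremum Seeking\\ via a one-period estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Mimmo, Marconi and Notarstefano on high-pass filtered extremum seeking for strictly quasi-convex costs. We show that the average drift has a single zero and that, away from this zero, it dominates the oscillation of the measured cost. The same oscillation controls the error made in replacing one dither period by an Euler step. The theorem then follows from one Lyapunov inequality, without any averaging theorem, and with an explicit gain bound that involves only the Lipschitz constant of the cost, the dither amplitude and the accuracy.
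\end{abstract}

\section{Introduction}

Extremum Seeking (ES) minimises an unknown map by adding a periodic \emph{dither} to its input and correlating the output with that dither. Its local stability was established in \cite{KW} and its semi-global practical stability in \cite{TNM}, for small dithers and for costs whose gradient vanishes only at the optimum. Mimmo, Marconi and Notarstefano \cite{MMN} removed both restrictions. Their main result, \cite[Theorem~1]{MMN}, concerns the scheme with a high-pass filter. It admits saddle points and any dither amplitude $\delta$, and it bounds the gain $\gamma$ in terms of the Lipschitz constant of the cost, regardless of its magnitude.

The argument laid out in \cite{MMN} and in its extended version \cite{MMN2} has three stages. A compact attractor is found for the first equation of the \emph{average} system. It is then lifted to the graph of a continuous function, to account for the filter. Finally, averaging carries the stability of that graph over to the actual system. We are not aware of a proof that takes another route.

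Several earlier ideas are used below. ES is known to follow an averaged gradient \cite{WMFE}, and the semicircle formula \eqref{eq:kernel} for it can be found in \cite[Section~II]{Wil}. That log-concave kernels preserve unimodality is due to Ibragimov \cite{Ibr}, and our comparison of two kernels through their monotone ratio is the device of Karlin and Rubin \cite{KR}. For strictly \emph{convex} costs, uniqueness of the average equilibrium at every amplitude is shown in \cite{MKN}. Testing a Lyapunov function only at discrete times is also a known technique, see \cite{AP} and, in ES, \cite{GZE}. No result of these works is assumed here.

Against this background, the paper makes two simplifications.

First, we prove one inequality between the average drift and the oscillation of the measured cost. It shows that the attractor is a single point for \emph{every} $\delta$, so that no attracting set and no graph have to be constructed. Second, we follow the trajectories over one dither period only. By the same inequality, the decrease of an explicit Lyapunov function absorbs the error made in that period. This replaces the averaging stage, and no trajectory of the average system enters the convergence proof.

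Section~\ref{sec:prob} sets up the problem and states the inequality. Section~\ref{sec:hpf} states the one-period estimate and the theorem, whose constants are evaluated on an example in Section~\ref{sec:num}. Section~\ref{sec:concl} concludes. All proofs are given in full in the appendices.

\section{Problem Formulation}
\label{sec:prob}

We consider a cost $h:\mathbb R\to\mathbb R$ subject to two assumptions.

\begin{hyp}\label{h1}
The function $h$ is locally Lipschitz and has a minimiser $x^\star$.
\end{hyp}

\begin{hyp}\label{h2}
The function $h$ is strictly decreasing on $(-\infty,x^\star]$ and strictly increasing on $[x^\star,\infty)$.
\end{hyp}

\begin{rem}
These assumptions hold for the costs of \cite{MMN}, which are smooth and strictly quasi-convex with a unique minimiser. Assumption~2 of \cite{MMN} is printed in terms of an auxiliary function $m$, and Remark~1 there specifies that it concerns $h$ itself. This is the case $m=h$, $A=0$ of \cite{MMN2}. That assumption also requires
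\begin{equation}\label{eq:alpha}
|h(x_2)-h(x_1)|\ge\alpha(|x_2-x_1|)\qquad\text{if }(x_1-x^\star)(x_2-x^\star)\ge0,
\end{equation}
with $\alpha$ of class $\mathcal K_\infty$, which we shall not need. The extension in \cite{MMN2} to costs with local minima, which requires $\delta$ to be large enough, is a different statement and is not considered.
\end{rem}

We write $L_r>0$ for a Lipschitz constant of $h$ on $[x^\star-r,x^\star+r]$. For $\delta>0$, let $u(t):=\sin(2\pi t)$ and $y_\delta(x,t):=h(x+\delta u(t))$, and define
\begin{equation}\label{eq:abs}
\begin{gathered}
a(x):=\int_0^1y_\delta(x,t)\,dt,\qquad b(x):=\int_0^1y_\delta(x,t)u(t)\,dt,\\
\sigma(x):=\int_0^1|y_\delta(x,t)-a(x)|\,dt .
\end{gathered}
\end{equation}
In the Fourier notation of \cite{MMN}, $a=a_{0,\delta}/2$ and $b=b_{1,\delta}/2$. We call $b$ the \emph{drift} and $\sigma$ the \emph{oscillation}. All three functions are locally Lipschitz, and $\sigma>0$ because $h$ is constant on no interval.

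\begin{lemma}\label{lem:drift}
Under Assumptions \ref{h1}--\ref{h2}, for every $\delta>0$ the drift has exactly one zero $x_\delta$. Moreover, $|x_\delta-x^\star|<\delta$ and
\begin{equation}\label{eq:drift}
\sgn(x-x_\delta)\,b(x)\ \ge\ \frac1{16}\min\Big\{1,\frac{|x-x_\delta|}{\delta}\Big\}\,\sigma(x)\qquad\forall\,x\in\mathbb R .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:drift}. The constant in \eqref{eq:drift} is the same for all costs. Thus, away from $x_\delta$, the drift can be weak only where the oscillation is weak as well.

\subsection{Comments on averaging-based analyses}

General averaging theorems, such as \cite{TPA}, take the asymptotic stability of the average system as a hypothesis and return a bound on $\gamma$ that depends on how fast that system converges. Even after the offset of $h$ has been normalised away, such a bound depends on the shape of $h$, since an upper bound $L_r$ on the slope gives no lower bound on the drift. With \eqref{eq:drift}, both the drift and the error are measured against $\sigma$, which cancels from the condition on $\gamma$.

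\section{The High-Pass Filter (HPF)-ES Algorithm}
\label{sec:hpf}

The scheme of \cite{TNM} studied in \cite{MMN} is
\begin{equation}\label{eq:es}
\begin{aligned}
\dot x&=-\gamma\,(y_\delta(x,t)-\bar y)\,u(t), & x(0)&=x_0,\\
\dot{\bar y}&=\gamma\,(y_\delta(x,t)-\bar y), & \bar y(0)&=\bar y_0,
\end{aligned}
\end{equation}
and its average system is
\begin{equation}\label{eq:av}
\dot x_a=-\gamma\,b(x_a),\qquad \dot{\bar y}_a=-\gamma\,(\bar y_a-a(x_a)).
\end{equation}
We denote the state by $p:=(x,\bar y)$ and the filter error by $e:=\bar y-a(x)$. By Lemma~\ref{lem:drift}, the only equilibrium of \eqref{eq:av} is $p_\delta:=(x_\delta,a(x_\delta))$.

The next lemma, proved in Appendix~\ref{app:period}, compares one period of \eqref{eq:es} with one Euler step of \eqref{eq:av}.

\begin{lemma}\label{lem:period}
Let $h$ be $L$-Lipschitz on $\mathbb R$, let $\Lambda:=1+L$ and let $0<\gamma\Lambda\le1/2$. For every solution of \eqref{eq:es} and every $t\ge0$, with $b,e,\sigma$ evaluated at $p(t)$,
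\begin{align}
\max_{t\le\theta\le t+1}\|p(\theta)-p(t)\|_\infty&\le2\gamma\,(|e|+\sigma),\label{eq:move}\\
\|p(t+1)-p(t)+\gamma\,(b,e)\|_\infty&\le2\gamma^2\Lambda\,(|e|+\sigma).\label{eq:euler}
\end{align}
\end{lemma}

The two lemmas yield the main result, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{h1}--\ref{h2} hold and that $r,\delta,d>0$ satisfy $r-d-2\delta>0$. Let $\sigma_r>0$ be the minimum of $\sigma$ over $|x-x^\star|\le r-\delta$, and set
\begin{equation}\label{eq:const}
K:=(1+L_r)\Big(2+\frac\delta d\Big),\qquad
\gamma^\star:=\min\Big\{\frac1{(8K)^3},\frac d4\Big\},\qquad
\bar t:=1+\frac{256K^2r}{\sigma_r}.
\end{equation}
If $\gamma\in(0,\gamma^\star)$, $|x_0-x^\star|\le r-d-2\delta$ and $|\bar y_0-a(x_0)|\le d/4$, then the solution of \eqref{eq:es} is defined and bounded on $[0,\infty)$, and
\[
\|p(t)-p_\delta\|\le d\qquad\forall\,t\ge\bar t/\gamma .
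\]
\end{theorem}

The statement in \cite{MMN} refers to the following objects:
\begin{itemize}
\item[a)] a compact set $\mathcal A_\delta\subseteq[x^\star-\delta,x^\star+\delta]$ and a continuous $\tau:\mathbb R\to\mathbb R$ such that $\graph\tau|_{\mathcal A_\delta}$ is globally asymptotically and locally exponentially stable for \eqref{eq:av};
\item[b)] the inverse $\chi$ of $\beta(\cdot,0)$, where $\beta$ is a class-$\mathcal{KL}$ function with $|x_a(t)|_{\mathcal A_\delta}\le\beta(|x_a(0)|_{\mathcal A_\delta},t)$ along \eqref{eq:av}, and $|\cdot|_{\mathcal A_\delta}$ is the distance to $\mathcal A_\delta$.
\end{itemize}
Theorem~\ref{th:main} implies that statement however these objects are chosen, as checked in Appendix~\ref{app:cor}.

\begin{corollary}[Theorem 1 of \cite{MMN}]\label{cor}
Let $h,r,\delta,d,\gamma^\star,\bar t$ be as in Theorem~\ref{th:main}. Objects as in a) and b) exist, with $\mathcal A_\delta=\{x_\delta\}$ and $\tau=a$. For any choice of such objects, put $r_0:=\chi(r-d-2\delta)$. If $\gamma\in(0,\gamma^\star)$, $|x_0-x^\star|\le r_0$ and $|\bar y_0-a_{0,\delta}(x_0)/2|\le\gamma^\star$, then the solution of \eqref{eq:es} is bounded and lies within distance $d$ of $\graph\tau|_{\mathcal A_\delta}$ for all $t\ge\bar t/\gamma$.
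\end{corollary}

\begin{rem}
The bound $\gamma^\star$ is a function of $(L_r,\delta,d)$ and of nothing else. For the given $h$ and $\delta$, the time $\bar t$ is a function of $(r_0,d)$, because $r=\beta(r_0,0)+d+2\delta$. Neither changes when a constant is added to $h$.

Under \eqref{eq:alpha}, $\sigma_r$ may be replaced in \eqref{eq:const} by $\alpha(\delta/2)/12$. Indeed, on $[0,1/12]$ we have $u(t)\ge0$ and $u(t+1/6)-u(t)\ge1/2$, so that for $x\ge x^\star$
\[
\sigma(x)\ge\int_0^{1/12}|y_\delta(x,t+1/6)-y_\delta(x,t)|\,dt\ge\frac{\alpha(\delta/2)}{12}.
\]
The case $x\le x^\star$ is symmetric.
\end{rem}

\section{Numerical Example}
\label{sec:num}

Take the asymmetric cost $h(x)=h_0+\max\{x,-x/3\}$, for which $x^\star=0$ and $L_r=1$ for all $r$. By \eqref{eq:kernel}, $-x_\delta/\delta$ is the upper quartile of the semicircle distribution on $[-1,1]$, so $x_\delta\approx-0.404\,\delta$. For $\delta=d=0.1$ we get $K=6$ and $\gamma^\star=48^{-3}\approx9\cdot10^{-6}$. This one bound serves every offset $h_0$ and, since it does not depend on $r$, every $x_0$. The constants were chosen to keep the proof short and are not meant as a tuning rule.

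\section{Conclusions}
\label{sec:concl}

The theorem of \cite{MMN} has been derived from two estimates of elementary calculus, a lower bound on the drift and an upper bound on the one-period error. Both are expressed through the oscillation of the measured cost, which explains why the admissible gain depends on the cost only through its Lipschitz constant. The proof also shows that the target set can be taken to be a point at every dither amplitude, and that neither smoothness nor the growth condition \eqref{eq:alpha} is required.

\appendix

\section{Proof of Lemma \ref{lem:drift}}
\label{app:drift}

The idea is to write $b-\varepsilon\sigma$ as an integral of $h'$ against a positive kernel, and to compare this kernel with the one that gives $b(x_\delta)=0$.

Translate so that $x^\star=0$. Let $k(v):=\sqrt{1-v^2}$ on $[-1,1]$ and $k:=0$ elsewhere. Integrals without limits are over $v\in(-1,1)$. Given $x$, put $g(v):=h(x+\delta v)$ and $v_\star:=-x/\delta$. Almost everywhere, $g'\le0$ to the left of $v_\star$ and $g'\ge0$ to its right. The substitution $v=u(t)$ turns $\int_0^1F(u(t))\,dt$ into $\pi^{-1}\int F/k$. Since $k'=-v/k$, integration by parts gives
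\begin{equation}\label{eq:kernel}
\pi b(x)=\int g'k .
\end{equation}
Hence $b>0$ on $[\delta,\infty)$ and $b<0$ on $(-\infty,-\delta]$, so $b$ has a zero $x_\delta\in(-\delta,\delta)$. It remains to prove \eqref{eq:drift}, which implies uniqueness because $\sigma>0$. By reflection we may assume $x>x_\delta$. Set $s:=(x-x_\delta)/\delta$ and $\varepsilon:=\min\{1,s\}/16$.

\medskip\noindent\emph{The kernel.}
Let $f$ be $\sgn(g-a(x))$ minus the constant that makes $\int f/k=0$. Then $f$ is piecewise constant and $|f|\le2$. Define
\[
G(v):=\int_v^1\frac{f(\xi)}{k(\xi)}\,d\xi,\qquad\psi:=\frac Gk .
\]
Since $\int(g-a(x))/k=0$ and $G(\pm1)=0$, we have $\pi\sigma(x)=\int(g-a(x))f/k=\int g'G$. Therefore
\begin{equation}\label{eq:phi}
\pi\big(b(x)-\varepsilon\sigma(x)\big)=\int g'\varphi,\qquad\varphi:=(1-\varepsilon\psi)\,k .
\end{equation}
Integrating from the nearer endpoint gives $|G(v)|\le2\arccos|v|\le\pi k(v)$. Thus $|\psi|\le\pi$ and
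\[
1-\varepsilon\psi\ge\frac34,\qquad|\psi'|=\frac{|v\psi-f|}{k^2}\le\frac6{k^2}.
\]

\medskip\noindent\emph{The ratio $Q(v):=k(v+s)/\varphi(v)$ is nonincreasing on $(-1,1)$.}
It is continuous, and it vanishes where $w:=v+s\ge1$. Where $w<1$ we have $1+vw\ge1-|w|\ge k(w)^2/2$, so that, apart from the jumps of $f$,
\[
(\log Q)'=-\frac{s\,(1+vw)}{k(v)^2k(w)^2}+\frac{\varepsilon\psi'}{1-\varepsilon\psi}\le\frac{-s/2+8\varepsilon}{k(v)^2}\le0 .
\]

\medskip\noindent\emph{The comparison.}
By \eqref{eq:phi}, we must show that $\int g'\varphi\ge0$. This is clear if $v_\star\le-1$. Otherwise $-1<v_\star<v_\star+s=-x_\delta/\delta<1$, so $Q(v_\star)>0$. Since $g'(v)\,(Q(v_\star)-Q(v))\ge0$ almost everywhere,
\[
Q(v_\star)\int g'\varphi\ \ge\ \int g'Q\varphi\ \ge\ \int_{-1-s}^{1}g'(v)\,k(v+s)\,dv\ =\ \pi b(x_\delta)\ =\ 0 .
\]
The second inequality holds because $g'\le0$ to the left of $-1$, and the equality after it is \eqref{eq:kernel} at $x_\delta$, shifted by $s$. \qed

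\section{Proof of Lemma \ref{lem:period}}
\label{app:period}

Let $D$ be the left-hand side of \eqref{eq:move}. For $\theta\in[t,t+1]$ put
\[
q(\theta):=y_\delta(x(\theta),\theta)-\bar y(\theta),\qquad q_0(\theta):=y_\delta(x(t),\theta)-\bar y(t).
\]
Then $\dot p=\gamma\,(-qu,\,q)$ and $|q-q_0|\le\Lambda D$. By \eqref{eq:abs} and periodicity,
\[
\int_t^{t+1}|q_0|\,d\theta\le|e|+\sigma,\qquad\int_t^{t+1}(-q_0u,\,q_0)\,d\theta=-(b,e).
\]
The first relation gives $D\le\gamma(|e|+\sigma+\Lambda D)$, and \eqref{eq:move} follows from $\gamma\Lambda\le1/2$. The second bounds the left-hand side of \eqref{eq:euler} by $\gamma\Lambda D$. \qed

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

Let $x^\star=0$, $L:=L_r$ and $\Lambda:=1+L$. Redefine $h$ outside $[-r,r]$ by continuing it with slope $-L$ on the left and $L$ on the right. This preserves Assumptions \ref{h1}--\ref{h2}. On the strip $|x|\le r-\delta$, which contains $p_\delta$, it changes neither \eqref{eq:es} nor $a,b,\sigma$. By uniqueness of solutions, it suffices to prove the theorem for the new cost and to show that the solution stays in that strip.

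Now $h$, $a$ and $b$ are $L$-Lipschitz on $\mathbb R$, solutions exist for all $t\ge0$, and $\sigma\le2L\delta$. Put $c:=\Lambda/(64K^2)$. From $\gamma<(8K)^{-3}$ and $K\ge\max\{2\Lambda,\Lambda\delta/d\}$ we get
\begin{equation}\label{eq:small}
\gamma\Lambda\le\frac12,\qquad2\gamma\Lambda K\le\frac c4,\qquad16c\le\min\Big\{1,\frac d{4K\delta}\Big\},\qquad c\sigma\le\frac d4 .
\end{equation}

\medskip\noindent\emph{The Lyapunov function.}
Let $R:=r-d-\delta$, so that $|x_\delta|<\delta<R$, and define
\[
V(p):=\Lambda|x-x_\delta|+|\bar y-a(x)|+\frac{\Lambda\delta}d\max\{|x|-R,0\}.
\]
This function is $K$-Lipschitz for $\|\cdot\|_\infty$, and
\begin{equation}\label{eq:sandwich}
\|p-p_\delta\|\le|x-x_\delta|+|\bar y-a(x_\delta)|\le V(p)\le K|x-x_\delta|+|e| .
\end{equation}
Its third term serves only to keep the solution in the strip:
\begin{equation}\label{eq:strip}
|x|>r-\delta=R+d\quad\Longrightarrow\quad V(p)>\Lambda(R+d-\delta)+\Lambda\delta\ge\Lambda R+d .
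\end{equation}

\medskip\noindent\emph{One period.}
Consider the Euler step $p\mapsto p-\gamma(b,e)$. Since $b(x)$ has the sign of $x-x_\delta$ and $\gamma|b(x)|\le\gamma L|x-x_\delta|\le|x-x_\delta|$, the point $x-\gamma b$ lies between $x$ and $x_\delta$. So the first term of $V$ drops by $\gamma\Lambda|b|$, the second becomes at most $(1-\gamma)|e|+\gamma L|b|$, and the third does not increase. In total, $V$ drops by at least $\gamma(|b|+|e|)$. Writing $V_t:=V(p(t))$ and adding the error \eqref{eq:euler}, we obtain from \eqref{eq:small}
\begin{equation}\label{eq:step}
V_{t+1}-V_t\le-\gamma(|b|+|e|)+2\gamma^2\Lambda K(|e|+\sigma)\le-\frac\gamma2(|b|+|e|)+\frac{\gamma c\sigma}4 .
\end{equation}
If $V_t<d/2$, then \eqref{eq:step} and $c\sigma\le d/4$ give $V_{t+1}\le d$. If $V_t\ge d/2$, then by \eqref{eq:sandwich} one of the following holds:
\begin{itemize}
\item $|e|\ge d/4$, and then $|e|\ge c\sigma$ by \eqref{eq:small};
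\item $|x-x_\delta|\ge d/(4K)$, and then $|b|\ge c\sigma$ by \eqref{eq:drift} and \eqref{eq:small}.
\end{itemize}
Either way, the right-hand side of \eqref{eq:step} is at most $-\gamma c\sigma/4$. Hence
\begin{equation}\label{eq:rec}
V_{t+1}\le\max\Big\{d,\ V_t-\frac{\gamma c}4\,\sigma(x(t))\Big\}\qquad\text{for every real }t\ge0 .
\end{equation}

\medskip\noindent\emph{Iteration.}
Since $|x_0|\le R-\delta$, we have $V_0\le\Lambda R+d/4$. For $t\in[0,1]$, \eqref{eq:move} and \eqref{eq:small} give
\[
V_t\le V_0+\frac c4\Big(\frac d4+\sigma(x_0)\Big)\le\Lambda R+d .
\]
By \eqref{eq:rec}, $V_t\le\Lambda R+d$ for all $t\ge0$. The solution is therefore bounded by \eqref{eq:sandwich}, and it stays in the strip by \eqref{eq:strip}. In particular $\sigma(x(t))\ge\sigma_r$, and \eqref{eq:rec} yields
\[
V_t\le\max\Big\{d,\ \Lambda R+d-\frac{\gamma c\,\sigma_r}4\lfloor t\rfloor\Big\}.
\]
For $t\ge\bar t/\gamma$ we have $\gamma\lfloor t\rfloor\ge\bar t-1=4\Lambda r/(c\sigma_r)$. As $r>R$, it follows that $\|p(t)-p_\delta\|\le V_t\le d$. \qed

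\section{Proof of Corollary \ref{cor}}
\label{app:cor}

By \eqref{eq:drift}, on each bounded interval $(x-x_\delta)b(x)\ge\lambda(x-x_\delta)^2$ for some $\lambda>0$. So $|x_a-x_\delta|$ is nonincreasing along \eqref{eq:av} and decays exponentially, uniformly for bounded initial data. The difference $\bar y_a-a(x_\delta)$ is the state of a stable linear filter driven by $a(x_a)-a(x_\delta)=O(|x_a-x_\delta|)$. Hence $x_\delta$ and $p_\delta$ are globally asymptotically and locally exponentially stable, for the first equation of \eqref{eq:av} and for the whole system respectively. This gives a) and b) with $\mathcal A_\delta=\{x_\delta\}$ and $\tau=a$.

Now take any objects as in a) and b). The compact set $\graph\tau|_{\mathcal A_\delta}$ attracts the constant solution $p_\delta$, so it contains $p_\delta$. The bound in b) at $t=0$ gives $\beta(s,0)\ge s$ for all $s\ge0$, so $r_0\le r-d-2\delta$. Finally, $\gamma^\star\le d/4$. Theorem~\ref{th:main} therefore applies and gives the claim. \qed

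\end{document}
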